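# The Price of Classification Errors in Tracking Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** WINNOW learns and tracks $k$-literal disjunctions with $n$ weights, but one classification error of the target can cost it $k$ mistakes. Auer and Warmuth suggested that this cannot be avoided without expanding to $\binom nk$ experts. We determine the tradeoff between these extremes up to logarithmic factors. With about $n^d$ weights one can pay $(1+\epsilon)\lceil k/d\rceil$ mistakes per error and $O(\ln n)$ per shifted literal. We prove unconditionally that no algorithm which keeps one weight per $d$-tuple of attributes does substantially better, whatever its update rule. We then remove every restriction on the form of the algorithm, using exponential hardness assumptions for random constraint satisfaction. Under these assumptions a mistake bound within any constant factor of the experts bound requires time $n^{\Omega(k)}$, and a polynomial time algorithm with WINNOW's additive term must pay $k/\mathrm{polylog}\,k$ per error.

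**Keywords:** on-line learning, WINNOW, attribute errors, agnostic learning, amortized analysis, lower bounds

## 1. Introduction

In on-line learning an algorithm receives instances $\mathbf x_t\in\{0,1\}^n$ one at a time, predicts their labels, and is then told the true labels $y_t$. Its mistakes are compared with those of the best concept in some class. For monotone $k$-literal disjunctions there are two classical ways of doing this.

The first treats every disjunction as an expert (Cesa-Bianchi et al., 1997). It makes $O(Q+k\ln n)$ mistakes, where $Q$ is the number of examples that the best disjunction misclassifies, and it needs about $n^k$ weights.

The second is WINNOW (Littlestone, 1988, 1991), which needs only $n$ weights. Its bound is $O(A+k\ln n)$, where $A$ counts *attribute errors*, the input bits that must be changed to make the disjunction consistent. Auer and Warmuth (1998) gave a randomized variant, SWIN, whose bound has leading term exactly $A$ and which also follows a target that changes over time.

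Since $A$ can be as large as $kQ$, the efficient algorithm loses a factor of $k$. Auer and Warmuth (1998, Section 1.1) remarked that the full expansion appears to be needed if errors affecting many attributes are to be handled. Blum (1998) asked whether polynomial time suffices for a factor $k^\alpha$ with $\alpha<1$. We show that, for mistake bounds of the kind that WINNOW and SWIN provide, the loss is essentially unavoidable.

### 1.1. Algorithms that keep weights

Say that an algorithm has *ratio* $\rho$ and *additive term* $B$ if its expected number of mistakes is always at most $\rho Q+B$.

We first study *$d$-local* algorithms. These keep an arbitrary state for every set of at most $d$ attributes and consult the states through weighted sums. WINNOW and SWIN have this form with $d=1$, and the experts algorithm has it with $d=k$. We assume nothing about the features, the updates or the way in which predictions are formed.

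With additive term $O(k\ln n)$, the best ratio of a $d$-local algorithm is $k/d$, up to a logarithmic factor. The hard examples are independent and identically distributed. On them every such algorithm makes $(1-o(1))A$ mistakes, although $Q$ is a tiny fraction of $A$. Thus even the constant 1 in the bound of SWIN remains optimal when attribute errors arrive in large bursts.

If a much larger additive term is allowed, the best ratio becomes $\Theta(1+k/d^2)$. For every fixed $d$ this is still linear in $k$.

### 1.2. Arbitrary algorithms

Lower bounds on running time need a complexity assumption. We use the hardness of refuting random constraint satisfaction problems.

If random instances of the Hadamard predicate take exponential time to refute, then every algorithm with mistake bound $O(Q+k\ln n)$ needs time $n^{\Omega(k)}$. A quantitative assumption of the same kind gives the whole tradeoff: with additive term $O(k\ln n)$, ratio $\rho$ needs time $n^{k/(\rho\,\mathrm{polylog}\,\rho)}$.

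Conversely, time $n^{O(k/\rho)}$ suffices, even when the target shifts.

### 1.3. Related work

With polynomially many examples, Awasthi, Blum, and Sheffet (2010) obtain ratio $n^{1/3+\epsilon}$ in the batch setting. Polynomial approximation gives constant ratio in time $n^{O(\sqrt k)}$, but uses very many examples (Kalai et al., 2008). Diakonikolas, Kane, and Ren (2025) give faster algorithms for general disjunctions and trade time against ratio. Our $n^{\Omega(k)}$ bound shows that the exponent $\sqrt k$ is incompatible with an optimal additive term.

Earlier lower bounds concern halfspace hypotheses (Feldman et al., 2012), fixed linear spaces (Klivans & Sherstov, 2010), correlational queries (Gollakota, Karmalkar, & Klivans, 2020), or vanishing excess error (Daniely & Shalev-Shwartz, 2016). We know of no earlier lower bound on the ratio that is nearly linear in $k$ and applies to arbitrary efficient learners.

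Several of our tools are borrowed.

- Daniely, Linial, and Shalev-Shwartz (2013) turned learners that use few examples into refutation algorithms.
- Splitting an instance into $k$ bundles is standard in parameterized complexity (Chen et al., 2006).
- The distribution in Theorem 3 is a relative of the planted dense subgraph model (Bhaskara et al., 2010). The attributes in Theorem 6 resemble the constraint–variable graph of Bhaskara et al. (2012).
- Our use of Laplace noise comes from differential privacy (Dwork et al., 2006).
- The sharing step of our algorithm adapts that of Herbster and Warmuth (1998).
- Theorem 2 is a routine use of the polynomial method, included to show that Theorem 4 is tight. The moment matching in Theorem 4 follows Špalek (2008).

### 1.4. Organization of the paper

Section 2 fixes the models. Section 3 describes the algorithm and Section 4 states all results. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

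## 2. Notation

A schedule is a sequence $\mathbf u_1,\dots,\mathbf u_T$ of monotone disjunctions with at most $k$ literals each. Its shift size $Z$ is the total number of literals added or removed, starting from the empty disjunction. We write $Q$ for the number of trials with $\mathbf u_t(\mathbf x_t)\ne y_t$, $A$ for the number of attribute errors, and $M$ for the learner's mistakes.

Ratio and additive term always refer to non-shifting schedules. This only strengthens the lower bounds. The *column* of an attribute is the sequence of values it has taken so far.

**Local algorithms.** A $d$-local algorithm sees the labels, and it accesses the instances through queries. A query assigns to every set $G$ of at most $d$ attributes a non-negative function $f_G$ of the columns in $G$, including their current entries. The answer is a number within a factor $\exp(\pm n^{-1/30})$ of

$$W=\sum_{|G|\le d} f_G .$$

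The algorithm may ask $n^{1/30}$ queries per trial. Its queries and predictions may depend in any way on earlier answers, earlier labels and random bits. Its computation is unrestricted. Its mistake bound must hold for all admissible answers.

For example, take any family of features that each depend on at most $d$ attributes. WINNOW or SWIN on these features needs one query per trial. Signed or normalized weights need two or three.

**Refutation.** Consider a distribution on constraint satisfaction instances with $N$ variables. A randomized algorithm *refutes* it with slack $\gamma$ if, for all large $N$,

- it accepts with probability at least $2/3$ every instance in which some assignment violates at most a fraction $\gamma$ of the constraints, and
- it accepts a random instance with probability at most $1/3$.

In both distributions below the constraints are independent, and each acts on a uniformly random tuple of $R$ distinct variables.

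The problem $\mathrm{HAD}(R)$, for $R=2^h-1$, has $N$ Boolean variables and $N$ constraints. A constraint negates each of its variables with probability $1/2$. It requires the result to be one of the $R+1$ Hadamard codewords $(\langle a,z\rangle)_{a\ne0}$, $z\in\mathbb F_2^h$.

The problem $\mathrm{RS}(\ell,R)$, for $q=2^\ell\ge R$, has $N$ variables over $\mathbb F_q$ and $qN$ constraints. A constraint applies an independent uniformly random permutation of $\mathbb F_q$ to each of its variables. It requires the result to lie in a fixed Reed–Solomon code of length $R$ and dimension $\ell$.

## 3. The Algorithm

Algorithm GWIN ("grouped WINNOW") keeps a weight for every tuple $g\in\{0,1,\dots,n\}^d$. The tuple stands for the disjunction $g(\mathbf x)=x_{g_1}\vee\dots\vee x_{g_d}$, where $x_0=0$. A $k$-literal target is a disjunction of $m=\lceil k/d\rceil$ tuples, so one classification error affects at most $m$ relevant features.

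Running SWIN on these features would cost $d\ln n$ for each shifted literal. GWIN instead shares weight between neighboring tuples, which removes the factor $d$.

*Table 1. Algorithm GWIN.*

> **Parameters:** $1\le d\le k$ and $0<\epsilon\le1/2$. Put $m=\lceil k/d\rceil$, $\alpha=e^\epsilon$, $\kappa=\epsilon^2/20$, $\lambda=\epsilon/20$, $\beta=1-e^{-\kappa/(md)}$, and
> $$r^-=\frac{e^{\lambda}\alpha\kappa}{\alpha-1},\qquad r^+=\frac{e^{-\lambda}(\epsilon-\kappa)}{\alpha-1}.$$
> Let $p(r)$ be 0 for $r\le r^-$, 1 for $r\ge r^+$, and linear in between.
>
> **Share:** For $i=1,\dots,d$ in turn, replace every $w_g$ by $(1-\beta)w_g+\beta\bar w_g$. Here $\bar w_g$ is the average weight of the $n+1$ tuples that agree with $g$ outside position $i$.
>
> **Initialization:** Give weight 1 to the zero tuple and 0 to all others. Then Share.
>
> **Prediction:** Put $r_t=m\sum_g w_g\,g(\mathbf x_t)$ and predict 1 with probability $p(r_t)$.
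>
> **Update:** If $y_t\neq p(r_t)$, multiply every $w_g$ by $\alpha^{g(\mathbf x_t)(2y_t-1)}$. Then Share.

The variant GWIN$_0$ starts with all weights equal to $(n+1)^{-d}$ and never shares. It is $d$-local.

## 4. Results

We begin with the upper bounds.

**THEOREM 1.** *GWIN uses $O(d(n+1)^d)$ operations per trial, and for every schedule*

$$\mathbf EM\le(1+2\epsilon)\left(\Big\lceil\frac kd\Big\rceil Q+\frac Z\epsilon\ln\frac{160kn}{\epsilon^2}\right).$$

*For every non-shifting schedule, GWIN$_0$ satisfies*

$$\mathbf EM\le(1+2\epsilon)\left(\Big\lceil\frac kd\Big\rceil Q+\frac{2k}\epsilon\ln(n+1)\right).$$

*Both bounds remain valid if $r_t$ is known only up to a factor $e^{\pm\epsilon/20}$.*

**THEOREM 2.** *Fix $k\ge2$ and $d\le k$. For large $n$ there is a $d$-local algorithm with ratio $8(1+k/d^2)$ and additive term $O_k(\ln n)$.*

The next results show, without any complexity assumption, that these two tradeoffs are the right ones for local algorithms.

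**THEOREM 3.** *Let $0<s\le1$, $\rho\ge2$, $d\rho^{1+s}\le k\le n^{s/30}$, and*

$$T\le\frac{s\,k^2\ln n}{8d\rho^{1+s}} .$$

*There are a random $k$-literal disjunction and $T$ examples, independent and identically distributed given the disjunction, with*

$$\mathbf EQ\le\frac T{2\rho},\qquad \mathbf EA=\frac T2,$$

*on which every $d$-local algorithm can be forced to have $\mathbf EM\ge\big(\tfrac12-O(n^{-s/40})\big)T$. The implied constant is absolute.*

**COROLLARY 1.** *Let $\ln n\ge30\ln^2k$. If a $d$-local algorithm has ratio $\rho\ge2$ and additive term $Ck\ln n$ with $C\ge1$, then*

$$C\,d\,\rho\ln\rho=\Omega(k).$$

So a bound $O(Q+k\ln n)$ needs $d=\Omega(k)$. For fixed $d$, ratio $k^\alpha$ needs additive term $k^{2-\alpha-o(1)}\ln n$.

**THEOREM 4.** *Fix $d$ and $k\ge2d^2$. A $d$-local algorithm with additive term $o(n^{1/15})$ has ratio at least $\lfloor k/d^2\rfloor/7-o(1)$ as $n\to\infty$.*

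For unrestricted algorithms we use two assumptions.

**HYPOTHESIS 1.** *For every $R=2^h-1\ge3$ and $\gamma>0$ there is a $\delta>0$ such that $\mathrm{HAD}(R)$ cannot be refuted with slack $\gamma$ in time $2^{\delta N}$.*

**HYPOTHESIS 2.** *There is a constant $a$ such that for all large $\ell$, all $2\ell+2\le R\le2^\ell$ and all $\gamma>0$, $\mathrm{RS}(\ell,R)$ cannot be refuted with slack $\gamma$ in time $2^{N/R^a}$.*

Both are exponential-time assumptions in the style of Feige (2002) and Barak, Kindler, and Steurer (2013). Both involve only constant arity and constant density. Khot and Moshkovitz (2016) use an assumption closely related to Hypothesis 1. For both problems, sum-of-squares refutations need degree $\Omega(N)$ (Kothari et al., 2017).

Hypothesis 2 is our formulation, and it also prescribes the dependence on the arity. For the version with random translations in place of permutations, Theorem 4.2 of Bhaskara et al. (2012) gives a lower bound of $\Omega(N/R^3)$ Lasserre rounds, which has the assumed form.

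In the next two theorems $k$ is fixed and $n$ grows. The constant in the running time may depend arbitrarily on $k$.

**THEOREM 5.** *Assume Hypothesis 1. For every $C\ge1$ there is a $\delta>0$ such that, for every $k\ge1/\delta$, no algorithm with time $O(n^{\delta k})$ per trial guarantees $\mathbf EM\le C(Q+k\ln n)$.*

**THEOREM 6.** *Assume Hypothesis 2. There is a constant $a'$ with the following property. If an algorithm with time $O(n^d)$ per trial, $d\ge1$, has ratio $\rho\ge2$ and additive term $Ck\ln n$, $C\ge1$, then*

$$d\,\rho\,(2C\log_2\rho)^{a'}\ge k .$$

In particular, polynomial time and additive term $k^{1+o(1)}\ln n$ force ratio $k^{1-o(1)}$. For constant $C$, Theorems 1 and 6 agree up to a factor polylogarithmic in the ratio, over the whole range from WINNOW to the experts algorithm.

## 5. Amortized Analysis

**Proof of Theorem 1.** Each of the $d$ stages of Share takes $O((n+1)^d)$ operations, which gives the running time.

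Store the target in $m$ tuples $g^1,\dots,g^m$, with zeros in unused positions. Adding or removing a literal changes one position. Let $W=\sum_gw_g$ and

$$\Phi=\sum_{j=1}^m\big(W-1-\ln w_{g^j}\big).$$

Each summand is non-negative because $W\ge w_{g^j}$. Before the first Share, with the empty target, $\Phi=0$. We follow $\Phi$ from one multiplicative step to the next. Exactly one Share precedes each such step.

Share preserves $W$. If $g$ and $g'$ differ in $h$ positions, the new weight of $g'$ is at least $(1-\beta)^d(\beta/(n+1))^h$ times the old weight of $g$. So one Share together with $z$ shifts increases $\Phi$ by at most

$$\kappa+z\ln\frac{n+1}\beta. \tag{1}$$

Now consider a multiplicative step. Let $r$ be the true value of $r_t$ and $\tilde r$ the value used. Let $e_t\in\{0,1\}$ indicate a classification error of the target. Put

$$c=e^{-\lambda}(r^+-r^-)\frac{\alpha-1}\alpha .$$

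If $y_t=0$, then $\tilde r>r^-$ and $\Phi$ drops by at least $r(\alpha-1)/\alpha-\epsilon me_t$. Moreover

$$r\frac{\alpha-1}\alpha-\kappa\ \ge\ e^{-\lambda}(\tilde r-r^-)\frac{\alpha-1}\alpha\ \ge\ c\,p(\tilde r).$$

If $y_t=1$, then $\tilde r<r^+$ and $\Phi$ drops by at least $\epsilon-r(\alpha-1)-\epsilon e_t$. Moreover

$$\epsilon-r(\alpha-1)-\kappa\ \ge\ e^\lambda(r^+-\tilde r)(\alpha-1)\ \ge\ c\,(1-p(\tilde r)).$$

In both cases the drop is at least $\kappa$, plus $c$ times the probability of a mistake, minus $\epsilon me_t$. Trials without an update have no mistakes. Summing and using (1),

$$c\,\mathbf EM\le\epsilon mQ+Z\ln\frac{n+1}\beta .$$

We have $c\alpha=e^{-2\lambda}(\epsilon-\kappa)-\alpha\kappa\ge\epsilon(1-\epsilon/3)$. Hence $\epsilon/c\le e^\epsilon/(1-\epsilon/3)\le1+2\epsilon$. Since $md\le2k$, we also have $\beta\ge\epsilon^2/(80k)$. This proves the first bound.

For GWIN$_0$ the increases (1) are absent, and initially $\Phi=md\ln(n+1)\le2k\ln(n+1)$. □

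**Proof of Theorem 2.** Let $\mathsf T_d$ be the Chebyshev polynomial and $Y=\mathsf T_d(1+\frac2{k-1})\ge1+\frac{2d^2}{k-1}$. The polynomial

$$P(z)=\frac{Y-\mathsf T_d\big(1+\frac{2(1-z)}{k-1}\big)}{Y-1}$$

has $P(0)=0$ and $1\le P\le1+k/d^2$ on $[1,k]$. For a target $\mathbf u$, the function $P(\mathbf u\cdot\mathbf x)$ equals $\Lambda$ times a convex combination of the features $\pm\prod_{i\in G}x_i$ with $|G|\le d$. Here $\Lambda$ depends only on $k$ and $d$, and there are $F\le2(n+1)^d$ features.

Run exponential weights on these features with rate $\eta=1/(4\Lambda)$. Update only after mistakes, giving feature $\phi$ the gain $(2y_t-1)\phi(\mathbf x_t)$. The *score* is $\Lambda$ times the weighted average of the features. For large $n$, three queries estimate it within $1/4$. Predict 1 if the estimate is at least $1/2$.

In a trial with a mistake,

$$(2y_t-1)\big(P(\mathbf u\cdot\mathbf x_t)-\text{score}\big)\ge\tfrac14-(1+k/d^2)e_t .$$

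Over $M$ rounds with gains in $[-1,1]$, exponential weights has regret at most $(\ln F)/\eta+\eta M/2$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Therefore

$$M/4-(1+k/d^2)Q\le4\Lambda^2\ln F+M/8,$$

which gives the theorem. □

## 6. Lower Bounds

All four lower bounds rest on the same effect. A relevant attribute appears in positive examples, which ought to give it away. A few erroneous negative examples, each containing many relevant attributes, can cancel this evidence for all of them at once. We must show that the learner cannot tell which negative examples are the erroneous ones.

### 6.1. Hiding attributes from a local algorithm

We compare the real run of an algorithm with a run from which the relevant attributes have been deleted.

Assume $T\le n^{1/15}\ln n$, so that there are at most $\nu=n^{1/10}\ln n$ queries. Put

$$\sigma=\frac1{n^{1/30}\ln n},\qquad\xi=n^{-1/6},\qquad\eta=\frac{\nu\xi}\sigma=O(n^{-1/40}).$$

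We may take $n$ large, so that $e^\eta\le2$.

For a set $U$ of attributes let $W^U=\sum_{G\cap U=\emptyset}f_G$. In $\mathrm{run}(U)$ every query is answered by $W^Ue^\zeta$, where the $\zeta$ are independent with density proportional to $e^{-|\zeta|/\sigma}$.

The adversary uses $\mathrm{run}(\emptyset)$, except that it replaces $\zeta$ by 0 when $|\zeta|>n^{-1/30}$. This makes the answers admissible and alters the run with probability at most $\nu/n$.

**LEMMA 1.** *Fix the examples and the algorithm's random bits, and let $U'\subseteq U$. Call an initial sequence of answers* stable *if every query answered in it satisfies $W^{U'}\le(1+\xi)W^U$. On stable sequences, the densities under $\mathrm{run}(U)$ and $\mathrm{run}(U')$ are within a factor $e^\eta$ of each other.*

**Proof.** The earlier answers determine the next query. If it has $W^U=0$, both runs answer 0. Otherwise the logarithms of the two answers have Laplace distributions whose centers differ by at most $\xi$. Their densities are within a factor $e^{\xi/\sigma}$. Multiply over the queries. □

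Let $S$ be the random set of $k$ relevant attributes. For non-empty $J\subseteq S$ with $|J|\le d$, put $W_J=\sum_{G\cap S=J}f_G$. Choose thresholds $\tau_J>0$ with $\sum_J\tau_J\le\xi$. Call $J$ *loud* at a query if $W_J>\tau_JW^S$.

Let $E_J$ be the event that $\mathrm{run}(S)$ contains a query such that

- $J$ is loud at this query and no proper subset of $J$ is, and
- no subset of $J$, including $J$ itself, was loud at an earlier query.

If any set is ever loud, then some $E_J$ occurs: take a minimal loud set at the first such query. The point of the definition is that $E_J$ does not depend on the columns in $S\setminus J$.

**LEMMA 2.** *Suppose the labels are independent fair bits, jointly independent of $S$ and the columns outside $S$. If $\pi$ is the probability that some set is loud in $\mathrm{run}(S)$, then*

$$\mathbf EM\ge\big(\tfrac12-\pi-O(n^{-1/40})\big)T .$$

**Proof.** In $\mathrm{run}(S)$ each prediction is independent of the current label, so the expected number of mistakes is $T/2$. Runs with no loud set contribute at least $T/2-\pi T$ to this expectation. They are stable for the pair $\emptyset\subseteq S$. By Lemma 1 they contribute at least $e^{-\eta}(T/2-\pi T)$ in $\mathrm{run}(\emptyset)$. Truncating the noise costs at most $T\nu/n$. □

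### 6.2. The unconditional bounds

For Theorem 3 let $S$ be a uniformly random $k$-set, $p=1/k$ and $\theta=\rho/k$. Each example is drawn as follows.

- The label is a fair bit. Attributes outside $S$ are on independently with probability $p$.
- If the label is 1, exactly one uniformly chosen attribute of $S$ is on.
- If the label is 0, then with probability $1-1/\rho$ all of $S$ is off. Otherwise each attribute of $S$ is on independently with probability $\theta$.

The disjunction of $S$ has $\mathbf EQ\le T/(2\rho)$ and $\mathbf EA=T/2$.

**LEMMA 3.** *Let $j\le d$ and $d\rho^{1+s}\le k$. Let $\mu$ be the distribution of $j$ fixed attributes of $S$ given either label, and let $\mu_*$ be the distribution of $j$ independent bits with mean $p$. Then*

$$\sum_z\mu(z)\left(\frac{\mu(z)}{\mu_*(z)}\right)^s\le\exp\left(\frac{2j^2\rho^{1+s}}{k^2}\right).$$

**Proof.** We use $jp\le1/2$, $j\theta\rho^s\le1$, and $(1-p)^j\ge1-jp$.

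Suppose the label is 1. The zero pattern has probability $1-jp$, so its likelihood ratio is at most 1. The other possible patterns have total probability $jp$ and ratio at most $1+2jp$. The sum is therefore at most $1+2j^2p^2$.

Suppose the label is 0. The zero pattern has probability

$$1-\frac{1-(1-\theta)^j}\rho\le1-jp+\frac{j^2\theta p}2,$$

so its ratio is at most $1+j^2\theta p$. A pattern with $c\ge1$ ones has probability at most $\theta^c/\rho$ and ratio at most $\rho^{c-1}$. The sum is therefore at most

$$1+j^2\theta p+\sum_{c\ge2}\frac{(j\theta)^c\rho^{s(c-1)}}{c!\,\rho}\le1+2j^2\theta p\rho^s .$$

Finally $p^2\le\theta p=\rho/k^2$. □

**Proof of Theorem 3.** The assumptions give $T\le k^2\ln n\le n^{1/15}\ln n$. Use the thresholds $\tau_J=\tau^{|J|}$ with $\tau=\xi/(2k)$. Their sum is at most $(1+\tau)^k-1\le\xi$.

Fix $j\le d$. Let $J$ be a uniformly random $j$-subset of $S$, and put $U=S\setminus J$. Write $\mathbf P$ for the true distribution. Write $\mathbf P_*$ for the distribution in which the columns of $J$ are replaced by independent bits with mean $p$.

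*Step 1: $E_J$ is unlikely under $\mathbf P_*$.* We have

$$W^U=W^S+\sum_{\emptyset\ne J'\subseteq J}W_{J'} .$$

Suppose $E_J$ occurs at query $i$. Then the first $i-1$ answers are stable for $U\subseteq S$, and at query $i$

$$W^U\le(1+\xi)W^S+W_J<3\tau^{-j}W_J .$$

Given the examples, the sets and the random bits, occurrence at query $i$ is determined by the first $i-1$ answers. These events are disjoint for different $i$. So Lemma 1 gives

$$\mathbf P_*(E_J)\le2\,\mathbf P_*\big(\text{some query of }\mathrm{run}(U)\text{ has }W_J>\tau^jW^U/3\big).$$

Under $\mathbf P_*$ all columns outside $U$ are identically distributed and independent of each other and of the labels. Hence $J$ remains a uniformly random $j$-subset of the complement of $U$ when we condition on $U$, these columns, the labels and all of $\mathrm{run}(U)$.

Now $W_J$ is the sum of $f_G$ over those $G\supseteq J$ that avoid $U$. Summed over all possible $J$, this is at most $\binom djW^U$. So at each query at most $3\binom dj\tau^{-j}$ sets $J$ satisfy the inequality. For large $n$ we get

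$$\mathbf P_*(E_J)\le\frac{6\nu\binom dj\tau^{-j}}{\binom{n-k+j}j}\le6\nu\left(\frac{4k^2}{\xi n}\right)^j\le n^{-j/2}. \tag{2}$$

*Step 2: change of measure.* Discard the columns in $U$, on which $E_J$ does not depend. Let $L$ be the likelihood ratio of $\mathbf P$ to $\mathbf P_*$ on what remains. Given the labels, it is a product over the trials. By Lemma 3 and the bound on $T$,

$$\mathbf E_*L^{1+s}\le\exp\big(2Tj^2\rho^{1+s}/k^2\big)\le n^{sj/4}.$$

Hölder's inequality and (2) give

$$\mathbf P(E_J)\le\big(\mathbf E_*L^{1+s}\cdot\mathbf P_*(E_J)^s\big)^{1/(1+s)}\le n^{-sj/8}.$$

Since $S$ has at most $k^j$ subsets of size $j$ and $k\le n^{s/30}$,

$$\pi\le\sum_{j\ge1}k^jn^{-sj/8}=O(n^{-s/40}).$$

Lemma 2 completes the proof. □

**Proof of Corollary 1.** We may assume that $k$ is large. Put $\rho'=4\rho$ and $s=1/\ln\rho'$, so that $\rho'^{\,s}=e$. If $ed\rho'>k$ there is nothing to prove. Otherwise $n^{s/30}\ge k$, and Theorem 3 applies to $\rho'$ with

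$$T=\left\lfloor\frac{k^2\ln n}{8ed\rho'\ln\rho'}\right\rfloor .$$

It yields $3T/8\le\mathbf EM\le T/8+Ck\ln n$. Thus $T\le4Ck\ln n$, which gives the claim. □

*Remark.* For shifting targets this loss persists indefinitely. Concatenate independent copies of the sequence, at a cost of at most $2k$ shifts per copy. Conditioned on the past, the proof applies to each copy. Let $\rho\to\infty$ with $d\rho\ln\rho=o(k)$. We obtain arbitrarily long sequences on which, in expectation, $Q+Z\ln n=o(A)$ and yet $M\ge(1-o(1))A$.

**Proof of Theorem 4.** Let $h=\lfloor k/d^2\rfloor\ge2$. On the $d+2$ nodes $0,1,h,4h,\dots,d^2h$ define

$$\psi(z)=\prod_{z'\ne z}(z-z')^{-1}.$$

These are the coefficients of a divided difference of order $d+1$. They alternate in sign and annihilate all polynomials of degree at most $d$. For $1\le i\le d$,

$$\frac{|\psi(hi^2)|}{|\psi(0)|}=\frac{2(d!)^2}{(d-i)!\,(d+i)!\,(hi^2-1)}\le\frac4{hi^2}.$$

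These ratios sum to less than $7/h$.

Normalize $|\psi|$ on the nodes that have the sign of $\psi(0)$, and separately on the other nodes. Drawing a Hamming weight from one of these two distributions, and then a uniform string of that weight, gives distributions $\mu_0$ and $\mu_1$ on $\{0,1\}^k$. Their weights have the same first $d$ moments, so their marginals on any $d$ coordinates agree. Also $\mu_1(\mathbf 0)=0$ and $\mu_0(\mathbf 0)\ge1-7/h$.

Divide the attributes into $\lfloor n/k\rfloor$ blocks of size $k$, and set any remaining attributes to 0. Let $S$ be a random block. In each of $T=\lfloor n^{1/15}\rfloor$ trials draw a fair label $y$ and fill $S$ from $\mu_y$. Fill every other block independently from $(\mu_0+\mu_1)/2$. Then $\mathbf EQ\le7T/(2h)$.

Give all sets the threshold $\tau=\xi/k^d$. Let $\mathbf P_*$ fill $S$ like the other blocks. Because the $d$-wise marginals agree, every $E_J$ has the same probability under $\mathbf P$ and $\mathbf P_*$.

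Before the first query with a loud set, the answers are stable for $\emptyset\subseteq S$. At that query $W^\emptyset-W^S>\tau W^\emptyset/2$. Each $G$ meets at most $d$ blocks, so at most $2d/\tau$ blocks can satisfy this inequality at any one query. Under $\mathbf P_*$ the block $S$ is independent of the examples and of $\mathrm{run}(\emptyset)$. Lemma 1 therefore gives

$$\pi\le k^d\cdot\frac{4\nu d}{\tau\lfloor n/k\rfloor}=o(1).$$

By Lemma 2, an algorithm with ratio $\rho$ satisfies $(1/2-o(1))T\le7\rho T/(2h)+o(T)$. □

### 6.3. Arbitrary algorithms

The two reductions share a frame. Take an instance with $L=O(N)$ constraints, each allowing $K$ codewords. Split the constraints, by their positions in the list, into $k$ *bundles* of nearly equal size. An attribute is a bundle together with one codeword for each constraint in it. Thus

$$k\ln n\le L\ln K+O(1), \tag{3}$$

where the last term does not depend on $N$.

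An *occurrence* is a position in a constraint. An attribute *proposes* a value at every occurrence in its bundle, namely the value of the variable that would produce the chosen codeword symbol. Given an assignment, choose in each bundle an attribute whose proposals agree with the assignment on all satisfied constraints. The disjunction of these $k$ attributes is the *target*.

We will construct $T=\Theta(N)$ examples, run the learner on them, and accept if $M\le T/4$. It suffices to show two things.

- **(a)** If some assignment violates at most a fraction $\gamma$ of the constraints, then $\mathbf EM\le T/12$. By Markov's inequality we then accept with probability at least $2/3$.
- **(b)** For a random instance, $\Pr[M\le T/4]=o(1)$.

If the learner uses time $O(n^d)$ per trial with $d\ge1$, then by (3) this refutation takes time

$$\mathrm{poly}(N)\cdot K^{dL/k}. \tag{4}$$

In both constructions we fix $q=2^\ell$ and divide the occurrences of each variable into ordered *teams* of $q$, discarding fewer than $q$ per variable. The positions in a team are called *seats* and are indexed by $\{0,1\}^\ell$. Bundles and teams do not depend on the negations or permutations in the instance.

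**Proof of Theorem 5.** Choose $q=2^\ell\ge24C$ and $\gamma=1/(6q^2\ell)$. Choose $R=2^h-1$ so large that $R\ge6q^2\ell\ln(R+1)$; in particular $R\ge2q$. Take an instance of $\mathrm{HAD}(R)$, so that $L=N$ and $K=R+1$.

The *type* of a team is the sequence of bundles containing its $q$ occurrences. Combine teams of equal type into *panels* of $\ell$ teams. There are at least $NR/(2q)$ teams, and fewer than $\ell k^q$ are left over. So for large $N$ the number of panels is

$$T\ge\frac{NR}{3q\ell}.$$

In a panel, seat $o$ consists of $\ell$ occurrences in a single bundle. Each attribute of that bundle proposes a vector in $\{0,1\}^\ell$ there.

Every panel yields one example. Draw a fair label $y$ and a uniform $c\in\{0,1\}^\ell$. Switch on an attribute if and only if, at some seat $o$ in its bundle, it proposes the vector

$$c\oplus(y\cdot o).$$

For (a), call a panel *clean* if it contains no occurrence from a violated constraint. At most $\gamma NR\le T/(2q)$ panels are not clean. In a clean panel the target attributes propose the same vector $z$ at every seat. If $y=1$, seat $z\oplus c$ switches on a target attribute. If $y=0$, a target attribute is on only when $c=z$. Hence $\mathbf EQ\le T/q$. By (3), $k\ln n\le2N\ln(R+1)\le T/q$. Therefore $\mathbf EM\le2CT/q\le T/12$.

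For (b), condition on which variables occur where. The instances $\mathbf x_t$ are determined by the vectors

$$(\text{negation bits at seat }o)\oplus c\oplus(y\cdot o).$$

No occurrence is used twice, so these vectors are independent and uniform whatever the labels are. The labels are thus independent of all the instances, and $M$ is binomial with parameters $T$ and $1/2$.

Let $\delta_1$ be the constant that Hypothesis 1 gives for $R$ and $\gamma$. Put $\delta=\delta_1/(2\log_2(R+1))$. For $d=\delta k$ the time (4) is $\mathrm{poly}(N)\,2^{\delta_1N/2}$, a contradiction. □

This reduction spends more than $q$ occurrences on each example, so the arity must exceed the ratio. For the sharp tradeoff we need one example per occurrence. The random permutations make this possible.

**Proof of Theorem 6.** Let $\ell\ge6$ be the least integer that is large enough for Hypothesis 2 and satisfies

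$$q=2^\ell\ge48\rho,\qquad q\ge R:=\lceil48C\ell^2\rceil .$$

Then $\ell=O(\log(\rho C))$ and $q=O(\rho+C\ell^2)$. Put $\gamma=1/(2q^2)$. Take an instance of $\mathrm{RS}(\ell,R)$, so that $L=qN$ and $K=2^{\ell^2}$.

Identify $\mathbb F_q$ with $\{0,1\}\times\{0,1\}^{\ell-1}$. Write values as $z=(z_0,z')$ and seats as $o=(o_0,o')$. Every team yields $q$ examples, named $(y,i)\in\{0,1\}\times\{0,1\}^{\ell-1}$. Example $(y,i)$ has label $y$. Seat $o$ sends value $z$ to the example

$$\varphi_o(z)=\big(y,\ z'\oplus(y\cdot o')\big),\qquad\text{where } y=z_0\oplus o_0 .$$

Each $\varphi_o$ is a bijection. An attribute is on in an example if and only if some seat in its bundle sends the attribute's proposal there.

The teams are presented one after another. Within each team the examples are put in an independent uniformly random order $\omega$, and their names are withheld. The total number of examples is

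$$T\ge qNR-qN\ge qNR/2 .$$

For (a), consider a team with no occurrence from a violated constraint. The target attributes propose the same value $z$ at all its seats. The $q/2$ seats with $o_0\ne z_0$ send $z$ to the $q/2$ positive examples, one each. The other seats all send $z$ to the single negative example $(0,z')$. So the target makes exactly one error on these $q$ examples.

There are at most $\gamma qNR$ other teams, and they account for at most $\gamma q^2NR\le T/q$ examples. Thus $Q\le2T/q$. By (3), $k\ln n\le qN\ell^2\le2\ell^2T/R$ for large $N$. Hence

$$\mathbf EM\le\frac{2\rho T}q+\frac{2C\ell^2T}R\le\frac T{12}.$$

For (b), again condition on which variables occur where. Let $\pi_o$ be the random permutation attached to the occurrence at seat $o$. The instances of a team, in the order presented, are determined by the maps

$$\omega\circ\varphi_o\circ\pi_o^{-1},$$

which take codeword symbols to positions in that order. For every fixed $\omega$ these are independent uniform bijections. So the labels are independent of all the instances, and within each team they form a uniformly random balanced string.

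Since $q\ge64$, any given label sequence has probability at most

$$\binom q{q/2}^{-T/q}\le\left(\frac{2^q}{q+1}\right)^{-T/q}\le2^{-0.9T}.$$

Fix the instances and the learner's random bits. The set of trials with mistakes then determines the labels. So at most $\sum_{i\le T/4}\binom Ti\le2^{0.82T}$ label sequences lead to $M\le T/4$. This proves (b).

The time (4) is $\mathrm{poly}(N)\,2^{dq\ell^2N/k}$. Hypothesis 2 therefore forces $dq\ell^2R^a\ge k$. By the choice of parameters, $q\ell^2R^a\le\rho(2C\log_2\rho)^{a'}$ for a constant $a'$. □

## 7. Conclusion

For mistake bounds whose additive term is proportional to the description length of the target, the product of the ratio and the exponent of the expansion is $k$, up to logarithmic factors. This is unconditional for local algorithms. For arbitrary algorithms it holds under Hypothesis 2, and its constant-ratio end holds under Hypothesis 1. In this sense the expansion that Auer and Warmuth anticipated is necessary.

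Two questions are not settled here. One is the logarithmic gap between the upper and lower bounds. The other is Blum's question in its original form, which permits any polynomial additive term. Theorem 4 excludes ratio $k^\alpha$ for local algorithms with fixed $d$ and additive term $o(n^{1/15})$. Theorem 6 excludes it for arbitrary efficient algorithms only when the additive term is close to optimal.
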